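\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{amsmath,stmaryrd,enumitem}

\newcommand{\A}{\mathcal{A}}
\newcommand{\widen}{\mathbin{\triangledown}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\ex}[1]{\llbracket #1\rrbracket}
\newcommand{\adm}[1]{\langle #1\rangle}
\newcommand{\runin}[1]{\smallskip\noindent\textbf{\emph{#1}}\enspace}

\begin{document}

\title{Deciding Determinism of Finite-State Parallel Fixpoint Computation with Widening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An abstract interpreter that uses widening can return different results under
different schedules. Kim, Venet, and Thakur showed that scheduling by a weak
partial order is sufficient to prevent this. This paper gives a condition that
is both necessary and sufficient. We consider concurrent iteration strategies
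that have finite control, observe whether each update changed a value, and can
always finish. They do not narrow or restart. Such a strategy for a given
dependency graph is \emph{deterministic} if, for every lattice, monotone
equation system, and widening, all its schedules return the same result. We
prove that deciding determinism is PSPACE-complete, as is deciding whether two
deterministic strategies always agree. The proof expands executions by
inclusion--exclusion into linearly independent normal forms, whose coefficients
are computed by a weighted multitape automaton. Determinism becomes undecidable,
on a fixed graph with six vertices, if a strategy may restart once.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Users of a static analyzer expect two runs on the same program to raise the same
alarms. A parallel abstract interpreter does not meet this expectation
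automatically. The ascending phase of abstract interpretation~\cite{cc77} has
three ingredients:
\begin{enumerate}[label=\textbf{C\arabic*}]
\item a \emph{dependency graph}, with a set of widening points that cuts every cycle;
\item an \emph{equation system} on that graph, consisting of a lattice, monotone
  functions, and a widening operator; and
\item an \emph{iteration strategy}, which chooses the equations to apply.
\end{enumerate}
Because widening is not monotone, different interleavings of one concurrent
strategy can produce different results~\cite{monniaux}.

Kim, Venet, and Thakur~\cite{kvt} solved this problem with the \emph{weak partial
order} (WPO). Their axiom H5 forbids a value to leave a loop before the loop has
stabilized. They prove that all schedules of a WPO give the same result, and that
for the WPO they construct it is the result of Bourdoncle's sequential
strategy~\cite{bourdoncle}. Both guarantees hold for every choice of \textbf{C2},
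so one fixpoint engine serves all abstract domains.

This paper asks \emph{exactly which strategies enjoy such a guarantee}. Three
things make the question difficult: (i)~H5 is not necessary, and a deterministic
strategy may contain data races and even branch on their outcomes; (ii)~two
schedules may drift arbitrarily far apart before they reach the same result; and
(iii)~the property quantifies over all interpretations of the function symbols,
and equivalence under all interpretations is undecidable for general program
schemas~\cite{lpp}.

We answer the question for \emph{finite-state} strategies, which update one
variable at a time and observe only whether its value changed. The class includes
Bourdoncle's strategies, the WPO algorithm, round-robin iteration, worklist
algorithms with duplicate-free worklists, and interleavings of these. It excludes
narrowing and restarts. We require a strategy to be \emph{non-blocking}, meaning
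that every partial run can be completed. Our main result is the following.

\begin{theorem}
\label{thm:main}
Given a dependency graph, its widening points, and a non-blocking finite-state
strategy, it is PSPACE-complete to decide whether the strategy is deterministic
for all lattices, monotone equations, and widenings. The upper bound holds when
the control is described by Boolean circuits. The lower bound holds when the
control is listed explicitly and all runs terminate. The same bounds hold for
equivalence of two deterministic strategies.
\end{theorem}

In particular, one can decide whether a modified scheduler for a given graph
still computes Bourdoncle's fixpoint in every abstract domain. The key step is to
find out what an execution reveals about an unknown monotone system. We show that
this information has a unique expansion into normal forms, and that the expansion
can be computed with finite memory.

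The paper makes the following contributions:
\begin{itemize}
\item We define a normal form for executions of chaotic iteration with widening
  (\S\ref{sec:normal}), and prove that distinct normal forms are linearly
  independent (\S\ref{sec:indep}).
\item We characterize determinism as the vanishing of a weighted multitape
  automaton, and test this in polynomial space (\S\ref{sec:algorithm}). A failure
  of determinism always has a witness over a finite lattice.
\item We prove PSPACE-hardness. We also prove undecidability if one restart is
  allowed or if the non-blocking assumption is dropped (\S\ref{sec:lower}).
\item We show that, among deterministic strategies that return post-fixpoints,
  one is at least as precise as another on all systems only if the two are
  equivalent (\S\ref{sec:precision}).
\end{itemize}
\S\ref{sec:overview} illustrates the problem, \S\ref{sec:prelim} fixes the model,
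\S\ref{sec:related} discusses earlier work, and \S\ref{sec:conclusion} lists what
remains open.

\section{Overview}
\label{sec:overview}

Consider the graph with edges $h\to h$, $h\to v$, $v\to g$, and $g\to g$, and
widening points $h$ and $g$. In the notation of~\cite{kvt}, $[\ldots]^*$ iterates
until stabilization and $\mid$ denotes concurrent execution. The WPO of this
graph gives the strategy $S_1=[h]^*\;v\;[g]^*$.

\runin{Harmless and harmful races.}
The strategy $S_2=([h]^*\mid v)\;v\;[g]^*$ lets $v$ read $h$ before $h$ is stable.
It is still deterministic, because the first value of $v$ is overwritten before
it is used. The strategy $S_3=([h]^*\mid v)\;g\;v\;[g]^*$ is not deterministic.
Take intervals with the standard widening and
\[
F_h=[0,0]\sqcup(X_h+[1,1]),\qquad F_v=X_h\sqcap[0,9],\qquad F_g=X_v\sqcup X_g .
\]
If the first update of $v$ sees $X_h=[0,0]$, then $S_3$ ends with
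$X_g=[0,\infty]$. Otherwise it ends with $X_g=[0,9]$.

\runin{Races that steer the control.}
An overwritten value can still matter, because the strategy sees whether the
update changed anything. Suppose that a strategy runs $([h]^*\mid v)\;v$ and then
branches. If it tests whether the second update changed $X_v$, the branch can
depend on the schedule. If it tests whether at least one of the two updates
changed $X_v$, the branch cannot, since by monotonicity this test is equivalent
to $X_v\ne\bot$. An exact criterion has to recognize every identity of this kind.

\runin{Our approach.}
We write the observation ``$v$ changed'' as ``anything happened'' minus ``$v$ did
not change''. After this substitution, the only observations left outside the
widening points are inequalities $F_v(X)\sqsubseteq X_v$. Simple deletion rules
remove the redundant ones. We prove that no further linear identities hold, by
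building a finite lattice that separates one remaining term from all the others.
Finally, a strategy is deterministic exactly when a random scheduler and a fixed
scheduler induce the same distribution on results. This is a linear identity
between executions, so it can be checked coefficient by coefficient.

\section{Mathematical Preliminaries}
\label{sec:prelim}

Fix a directed graph $G(V,\to)$ with $n$ vertices and a set $W\subseteq V$ that
meets every cycle, including self-loops. The vertices of $W$ are called
\emph{heads}. We write $\pred(v)$ and $\suc(v)$ for the predecessors and
successors of $v$.

\begin{definition}
A \emph{system} $I$ consists of a complete lattice $(\A,\sqsubseteq)$, a monotone
function $F_v\colon\A^{\pred(v)}\to\A$ for each $v\in V$, and an operator
$\widen\colon\A^2\to\A$ such that:
\begin{enumerate}[label=A\arabic*.]
\item $x\sqcup y\sqsubseteq x\widen y$.
\item $y\sqsubseteq x$ implies $x\widen y=x$.
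\item Every sequence satisfying $x_{i+1}=x_i\widen y_i$ is eventually constant.
\end{enumerate}
\end{definition}

A computation maintains a vector $X\in\A^V$, initially $\bot$ everywhere. An
initial value for the program entry can be put into the entry's equation. An
\emph{update} at $v$ assigns $X_v\widen F_v(X)$ to $X_v$ if $v\in W$, and $F_v(X)$
otherwise. Its \emph{outcome} is $1$ if $X_v$ changes and $0$ if it does not.

\begin{definition}
A \emph{strategy} has a finite set $Q$ of states, an initial state, a set of
halting states, and transitions of two kinds. A \emph{silent} transition $(q,q')$
only changes the state. An \emph{update} transition $(q,v,q^0,q^1)$ leaves $q$,
updates $v$, and enters $q^b$, where $b$ is the outcome.

A run is \emph{complete} if it ends in a halting state, and its \emph{result} is
the final $X$. The strategy is \emph{non-blocking} if, on every system, every
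finite run extends to a complete run. It is \emph{deterministic} if, on every
system, all complete runs have the same result.
\end{definition}

Several transitions may leave one state, and these choices model the scheduler.
Two deterministic non-blocking strategies are \emph{equivalent} if they have the
same result on every system. This holds iff the strategy that silently chooses
one of them is deterministic.

For the WPO algorithm of~\cite{kvt}, the state consists of the scheduling
counters. The stabilization test at an exit, together with the update of the head
that follows a failed test, is one update in our sense. Updates are atomic, but
non-atomic reads can be modeled by subdividing each edge with a vertex that holds
the value read.

We record executions as words over the letters $v^0$ and $v^1$, for $v\in V$. The
superscript is the \emph{label}. The \emph{degree} of a word is its number of
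letters $h^1$ with $h\in W$. The set $D(\sigma)$ of vertices that are \emph{dirty}
after $\sigma$ is given by
\[
D(\varepsilon)=V,\qquad D(\sigma v^0)=D(\sigma)\setminus\{v\},\qquad
D(\sigma v^1)=(D(\sigma)\setminus\{v\})\cup\suc(v).
\]
A \emph{log} is a word in which every letter is at a vertex that is dirty just
before that letter.

To \emph{execute} a word on a system is to update its vertices in order, ignoring
the labels. The word is \emph{exact} if every label equals the corresponding
outcome. It is \emph{admissible} if this holds except possibly at letters $v^1$
with $v\notin W$. Both properties are inherited by prefixes.

\begin{lemma}
\label{lem:basic}
The following hold on every system.
\begin{enumerate}[label=(\alph*)]
\item Updates never decrease $X$, and $X_v\sqsubseteq F_v(X)$ always holds for
  $v\notin W$. An update at any $v$ has outcome $0$ iff $F_v(X)\sqsubseteq X_v$.
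\item If $\sigma$ is admissible and $v\notin D(\sigma)$, then an update at $v$
  after $\sigma$ has outcome $0$.
\item There is a map from subsets of $V$ to $\{0,\ldots,2^n-1\}$ whose value on
  the dirty set decreases at every letter at a dirty vertex, other than $h^1$
  with $h\in W$. Hence there are finitely many logs of each degree.
\item Only finitely many logs are exact.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The inequalities $X_v\sqsubseteq F_v(X)$ hold initially. Together with A1
they show that the next update does not decrease $X$, and monotonicity then
preserves them. The last claim follows from these inequalities for non-heads, and
from A1 and A2 for heads.

(b) The last update at $v$ left $X_v$ above the value of $F_v$ that it computed.
No argument of $F_v$ has changed since it was read.

(c) Number the vertices from $0$ to $n-1$ so that every non-head has a larger
number than each of its successors. Take the sum of $2^i$ over the numbers $i$ of
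the dirty vertices.

(d) Otherwise K\"onig's lemma gives an infinite exact log. By (c) it changes some
head infinitely often, which contradicts A3.
\end{proof}

\section{Normal Form for Executions}
\label{sec:normal}

This section rewrites every word as a signed sum of normal logs. For $R\in\A^V$,
let $[R]$ be the corresponding basis vector of the free $\mathbb{Q}$-vector space
on $\A^V$. Suppose that executing $\sigma$ on $I$ gives $R$. We define
\[
\ex{\sigma}(I)=\begin{cases}[R]&\text{if $\sigma$ is exact,}\\0&\text{otherwise,}\end{cases}
\qquad
\adm{\sigma}(I)=\begin{cases}[R]&\text{if $\sigma$ is admissible,}\\0&\text{otherwise.}\end{cases}
\]
Write $\sigma\trianglelefteq\rho$ if $\sigma$ is obtained from $\rho$ by changing
some letters $v^1$ with $v\notin W$ into $v^0$. Let $d(\rho,\sigma)$ be the number
of changed letters. All such $\sigma$ have the same execution and the same degree
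as $\rho$. By inclusion--exclusion,
\begin{equation}
\label{eq:ie}
\ex{\rho}=\sum_{\sigma\trianglelefteq\rho}(-1)^{d(\rho,\sigma)}\adm{\sigma}.
\end{equation}

\subsection{Deleting Redundant Updates}

\begin{definition}
A letter followed by the suffix $\tau$ is \emph{redundant} in either of the
following cases:
\begin{enumerate}[label=N\arabic*.]
\item It is $v^0$, and the first letter of $\tau$ at $v$ exists and is $v^0$.
\item It is $v^1$ with $v\notin W$, and the first letter of $\tau$ at a vertex of
  $\{v\}\cup\suc(v)$ exists and is $v^1$.
\end{enumerate}
A log is \emph{normal} if it has no redundant letter.
\end{definition}

We compute $\nf(\sigma)$ in two passes. The \emph{forward pass} scans $\sigma$
from left to right and maintains the dirty set of its own output. It copies a
letter at a dirty vertex. It deletes any other letter, unless that letter is
$h^1$ with $h\in W$, in which case $\nf(\sigma)$ is undefined. The \emph{backward
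pass} scans the output from right to left. It deletes each letter that is
redundant in front of the suffix retained so far.

\begin{lemma}
\label{lem:nf}
If $\nf(\sigma)$ is undefined, then $\adm{\sigma}=0$. Otherwise $\nf(\sigma)$ is a
normal log of the same degree as $\sigma$, and $\adm{\nf(\sigma)}=\adm{\sigma}$.
\end{lemma}
\begin{proof}
Consider a letter at a non-dirty vertex in the forward pass. If the output before
it is not admissible, the word has value $0$ with or without the letter.
Otherwise the update has outcome $0$ by Lemma~\ref{lem:basic}(b). A letter $h^1$
with $h\in W$ then makes the word inadmissible, and any other letter has no
effect. The output of this pass is a log.

We next show that deleting one redundant letter from a log gives a log with the
same value.

[N1] Deleting $v^0$ can only enlarge later dirty sets. If the longer word is
admissible, the deleted update changes nothing. Conversely, suppose that the
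shorter word is admissible. Let $X$ be its vector at the point of deletion, and
let $Y$ be its vector at the next letter at $v$. Then
$F_v(X)\sqsubseteq F_v(Y)\sqsubseteq Y_v=X_v$, so the reinserted update has
outcome $0$.

[N2] The deleted value is overwritten before it is read, and neither of the two
letters $v^1$ constrains admissibility. After the deletion $v$ stays dirty until
the second $v^1$, and the letters in between are unaffected. From then on the
dirty sets are as before.

Every retained letter is non-redundant in front of its final suffix. Neither pass
deletes a letter $h^1$ with $h\in W$.
\end{proof}

\begin{example}
In the graph of \S\ref{sec:overview}, Equation~\eqref{eq:ie} and
Lemma~\ref{lem:nf} give
\[
\ex{v^0h^1v^1}+\ex{v^1h^1v^0}+\ex{v^1h^1v^1}
=\adm{v^1h^1v^1}-\adm{v^0h^1v^0}
=\adm{h^1v^1}-\adm{h^1v^0}
=\ex{h^1v^1}.
\]
This is the identity behind the test ``at least one update changed $X_v$''.
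\end{example}

\subsection{Signatures}

The \emph{version} of $u$ at a position of a word is the number of earlier letters
$u^1$. The \emph{input} of a letter at $v$ is the vector of the versions of
$\pred(v)$ at its position. The \emph{list} of $v$ is the sequence of labels and
inputs of the letters at $v$.

\begin{definition}
The \emph{signature} $\sig(\sigma)$ is the following tuple of binary words. For
each vertex $v$ it contains the sequence of labels of the letters at $v$. For each
edge $u\to v$ with $u\ne v$ it contains the word obtained from $\sigma$ by writing
$1$ for each $u^1$, writing $0$ for each letter at $v$, and skipping all other
letters. A \emph{normal signature} is the signature of a normal log.
\end{definition}

The map $\sig$ turns concatenation into componentwise concatenation. Two words
have the same signature iff they have the same list at every vertex.

\begin{lemma}
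\label{lem:sig}
$\adm{\sigma}$ depends only on $\sig(\sigma)$.
\end{lemma}
\begin{proof}
Let $c_v$ be the number of letters $v^1$, and let $b_v(i)$ be the input of the
$i$-th one. For an input $a$, write $x(a)=(x_u(a_u))_u$. Define $x_v(0)=\bot$ and
\begin{equation}
\label{eq:values}
x_v(i)=\begin{cases}
F_v(x(b_v(i)))&\text{if }v\notin W,\\
x_v(i-1)\widen F_v(x(b_v(i)))&\text{if }v\in W.
\end{cases}
\end{equation}
These equations depend only on the signature, and they have a unique solution by
induction along $\sigma$. After an admissible prefix, $X_v=x_v(i)$, where $i$ is
the current version of $v$. Thus $\sigma$ is admissible iff both of the following
hold:
\begin{itemize}
\item $F_v(x(a))\sqsubseteq x_v(i)$ for each $v^0$ with input $a$ that occurs
  while $v$ has version $i$;
\item $x_h(i)\ne x_h(i-1)$ for all $h\in W$ and $1\le i\le c_h$.
\end{itemize}
In that case the result is $(x_v(c_v))_v$.
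\end{proof}

We therefore write $\adm{s}$ for a signature $s$. We call $(c_h)_{h\in W}$ its
\emph{head counts}, and their sum its degree.

\section{Independence of Normal Signatures}
\label{sec:indep}

This section proves that the simplifications of \S\ref{sec:normal} are complete.
We first build a system from a normal signature, and then show that a suitable
system of this kind separates one signature from the others.

\subsection{The System of a Signature}

Fix a normal signature $s$. For every $v$ we define a finite poset $P_v$ and a
chain $e_v(0)<\dots<e_v(c_v)$ in it that starts at its least element. For a head
$h$, let $P_h=\{0,\ldots,c_h\}$ and $e_h(i)=i$. The non-heads are treated below, in
topological order.

Let $v$ be any vertex such that $P_u$ is defined for all $u\in\pred(v)$. Let $A_v$
be the product $\prod_{u\in\pred(v)}P_u$ with a new least element $*$ added. We
identify an input $a$ with $(e_u(a_u))_u\in A_v$, and put $b_v(0)=*$. By N1, at
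most one letter $v^0$ occurs while $v$ has version $i$. Let $l_v(i)$ be its input,
or $b_v(i)$ if there is no such letter. Consecutive letters at $v$ in a log have
strictly increasing inputs, so
\begin{equation}
\label{eq:chain}
b_v(0)\le l_v(0)<b_v(1)\le l_v(1)<\dots<b_v(c_v)\le l_v(c_v).
\end{equation}
This chain determines the list of $v$. It also shows that $b_v(i)\le l_v(j)$ iff
$i\le j$.

For $v\notin W$, define a relation on $A_v$ by
\[
x\preceq y\quad\text{iff}\quad x\le y,\ \text{ or }\ x\le l_v(i)\text{ and }b_v(i)\le y\text{ for some }i.
\]
It is transitive: if $x\le l_v(i)$, $b_v(i)\le y\le l_v(j)$, and $b_v(j)\le z$, then
$i\le j$ and so $x\le l_v(j)$. The other cases are immediate. The same observation
shows that distinct $x$ and $y$ satisfy $x\preceq y\preceq x$ iff both lie in one
interval $[b_v(i),l_v(i)]$.

Let $P_v$ be the quotient poset, let $\kappa_v\colon A_v\to P_v$ be the quotient
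map, and put $e_v(i)=\kappa_v(b_v(i))$. The fibre of $\kappa_v$ over $e_v(i)$ is
$[b_v(i),l_v(i)]$, and all other fibres are singletons. By~\eqref{eq:chain} these
intervals are disjoint, so the $e_v(i)$ increase strictly.

We now define the system $I_s$. Let $C$ be the chain of multiples of $\frac13$ from
$0$ to the largest head count. It contains $P_h$ for every head $h$. Choose a
finite lattice $\A$ that contains $C$ and every $P_v$ with $v\notin W$ as
subposets, each having least element $\bot$ and none containing $\top$. For
instance, remove their least elements, take the down-sets of their disjoint union,
and add a new top. Define
\[
x\widen y=\begin{cases}
x&\text{if }y\sqsubseteq x,\\
i&\text{if }(x,y)=(i-1,\,i-\tfrac13)\text{ for an integer }i\ge1\text{ in }C,\\
\top&\text{otherwise.}
\end{cases}
\]
This operator satisfies A1--A3.

For $v\notin W$ and $a\in A_v\setminus\{*\}$, let $F_v(a)=\kappa_v(a)$. For a head
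$h$ and $a\in A_h\setminus\{*\}$, let $F_h(a)$ be the least element of
\[
\{i-\tfrac23\mid i\ge1,\ a<b_h(i)\}\ \cup\
\{i-\tfrac13\mid i\ge1,\ a\le b_h(i)\}\ \cup\
\{i\mid a\le l_h(i)\}\ \cup\ \{\top\}.
\]
These maps are monotone. Extend each to $\A^{\pred(v)}$ by sending $X$ to the join
of its values at the points $a\sqsubseteq X$ where it is already defined.
From~\eqref{eq:chain} we obtain, for $a\in A_h\setminus\{*\}$,
\begin{equation}
\label{eq:head}
F_h(a)=i-\tfrac13\iff a=b_h(i),\qquad\qquad F_h(a)\sqsubseteq i\iff a\le l_h(i).
\end{equation}
Hence $x_v(i)=e_v(i)$ solves~\eqref{eq:values}, and both admissibility conditions
in the proof of Lemma~\ref{lem:sig} hold. Therefore $\adm{s}(I_s)=[R_s]$, where
$R_s=(e_v(c_v))_v$.

\subsection{Separating One Signature}

Other signatures may also take the value $[R_s]$ on $I_s$. The following theorem
shows that an extremal choice of $s$ avoids this within any given set.

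\begin{theorem}
\label{thm:indep}
Every nonempty set $\mathcal{S}$ of normal signatures contains an $s$ such that
$\adm{s'}(I_s)\ne[R_s]$ for all $s'\in\mathcal{S}\setminus\{s\}$.
\end{theorem}
\begin{proof}
Fix head counts that occur in $\mathcal{S}$. By Lemma~\ref{lem:basic}(c), finitely
many members of $\mathcal{S}$ have these counts. Among them choose $s$ that
\begin{enumerate}[label=(\roman*)]
\item maximizes $\sum_v|P_v|$;
\item subject to this, minimizes the total number of comparable pairs in the $P_v$;
\item subject to this, minimizes $\sum_{h\in W}\sum_i|\{a\in A_h\mid a\le l_h(i)\}|$.
\end{enumerate}
Suppose that $s'\in\mathcal{S}$ and $\adm{s'}(I_s)=[R_s]$. We show that $s'=s$.
Objects built from $s'$ carry a prime, and $x'_v(i)$ denotes the solution
of~\eqref{eq:values} for $s'$ on the system $I_s$.

\smallskip\noindent\textsc{[Head counts]:}
The values $x'_h(i)$ of a head increase strictly and end at $c_h\ne\top$. By the
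definition of $\widen$, we have $x'_h(i)=i$, and the $i$-th change widens with the
value $i-\frac13$. Thus $c'_h=c_h$, and $s'$ was a candidate in the choice of $s$.

\smallskip\noindent\textsc{[Posets]:}
We construct monotone surjections $\varphi_v\colon P'_v\to P_v$ with
$\varphi_v(e'_v(i))=x'_v(i)$. For heads, take the identity. Once $\varphi_u$ is
defined for all $u\in\pred(v)$, let $\Phi_v\colon A'_v\to A_v$ be the product of
these maps, extended by $*\mapsto*$. It is a monotone surjection, and it sends
each input of $s'$ at $v$ to the tuple of values read.

Take the non-heads $v$ in topological order. We have
$x'_v(i)=\kappa_v\Phi_v(b'_v(i))$, and admissibility of $s'$ gives
$\kappa_v\Phi_v(l'_v(i))\le\kappa_v\Phi_v(b'_v(i))$. Hence $x\preceq'y$ implies
$\kappa_v\Phi_v(x)\le\kappa_v\Phi_v(y)$. So there is a monotone surjection
$\varphi_v$ with $\varphi_v\kappa'_v=\kappa_v\Phi_v$, and it sends $e'_v(i)$ to
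$x'_v(i)$.

By (i), every $\varphi_v$ is a bijection. Then $P'_v$ has at most as many
comparable pairs as $P_v$, and by (ii) every $\varphi_v$ is an isomorphism. We
identify $P'_v$ with $P_v$ and $A'_v$ with $A_v$. Under this identification
$\kappa'_v=\kappa_v$, and $e'_v(c'_v)=e_v(c_v)$ because the results agree.

\smallskip\noindent\textsc{[Chains of heads]:}
By~\eqref{eq:head}, $b'_h(i)=b_h(i)$ and $l'_h(i)\le l_h(i)$ for all $i$. By (iii),
$l'_h(i)=l_h(i)$. Thus $s$ and $s'$ have the same chain~\eqref{eq:chain} at every
head.

\smallskip\noindent\textsc{[Chains of non-heads]:}
For $v\notin W$, the set $E_v=\{e_v(0),\ldots,e_v(c_v)\}$ consists of exactly the
following elements of $P_v$:
\begin{itemize}
\item the least element and $e_v(c_v)$;
\item the elements whose fibre under $\kappa_v$ is not a singleton;
\item the $v$-coordinates of the inputs of letters at successors of $v$.
\end{itemize}
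All these elements lie in $E_v$. Conversely, suppose that $0<i<c_v$ and that the
fibre over $e_v(i)$ is a singleton. Then no $v^0$ occurs between the $i$-th and the
$(i+1)$-th $v^1$. Since N2 does not apply, a letter at a successor of $v$ occurs
between them, and it reads version $i$.

The same description holds for $E'_v$. Take the non-heads in reverse topological
order. The chains of all successors of $v$ are already known to agree, so
$E'_v=E_v$. The elements $b_v(i)$ and $l_v(i)$ are the endpoints of the fibre over
$e_v(i)$, so the chains of $v$ agree as well.

Finally, a version number is the rank of an element in $E_u$, or in $P_u$ if $u$ is
a head. Hence $s$ and $s'$ have the same lists, and $s'=s$.
\end{proof}

\section{Algorithm for Deciding Determinism}
\label{sec:algorithm}

This section associates a function $f_S$ with a non-blocking strategy $S$. We prove
that $S$ is deterministic iff $f_S=0$ (\S\ref{sec:char}), and test this condition
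in polynomial space (\S\ref{sec:space}).

\subsection{Characterization of Determinism}
\label{sec:char}

A \emph{configuration} is a pair $(q,D)$ with $q\in Q$ and $D\subseteq V$. Consider
the states reachable from $q$ by silent transitions and by the outcome-$0$ branches
of updates at vertices outside $D$. The \emph{moves} of $(q,D)$ are:
\begin{itemize}
\item \textsc{Halt}, if one of these states is halting;
\item every triple $(v,q^0,q^1)$ with $v\in D$ that is an update transition from
  one of these states.
\end{itemize}
If this gives no move, we add \textsc{Halt} artificially.

A \emph{path} starts at the initial state with $D=V$. It repeatedly takes a move
$(v,q^0,q^1)$ with a label $b$, spells $v^b$, enters $q^b$, and updates $D$
accordingly. It ends with \textsc{Halt}. Every path spells a log. By
Lemma~\ref{lem:basic}(b), the results of complete runs on a system are precisely
the results of paths with exact logs. Such a path never uses an artificial
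\textsc{Halt}, because $S$ is non-blocking.

Order the moves of each configuration lexicographically, and let $M$ be the least
power of two exceeding $n|Q|^2$. The scheduler $\pi_0$ gives weight $1$ to the
first move. The scheduler $\pi_1$ gives weight $1/M$ to every other move, and the
remaining positive weight to the first, so that the weights sum to $1$. The weight
of a path is the product of the weights of its moves. Let $p_j(\rho)$ be the total
$\pi_j$-weight of the paths that spell $\rho$, and let $p=p_1-p_0$.

\begin{definition}
For a tuple $s$ of binary words, let
\[
f_S(s)=\sum(-1)^{d(\rho,\sigma)}\,p(\rho),
\]
where the sum is over all logs $\rho$ and all $\sigma\trianglelefteq\rho$ such that
$\nf(\sigma)$ is defined and has signature $s$.
\end{definition}

The sum is finite, since every such $\rho$ has the same degree as $s$. It is zero
unless $s$ is a normal signature.

\begin{theorem}
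\label{thm:char}
A non-blocking strategy $S$ is deterministic iff $f_S=0$. If $S$ is not
deterministic, it has two different results on a system over a finite lattice.
\end{theorem}
\begin{proof}
Fix a system $I$. The path prefixes with exact logs form a finite tree by
Lemma~\ref{lem:basic}(d). In this tree every update move has exactly one label.
Hence $\mu_j=\sum_\rho p_j(\rho)\ex{\rho}(I)$ is a probability distribution on
results. The distribution $\mu_0$ is concentrated on one result, while $\mu_1$ is
positive on every result. So $S$ has a single result on $I$ iff $\mu_1=\mu_0$.

By~\eqref{eq:ie} and Lemmas~\ref{lem:nf} and~\ref{lem:sig}, for each $K$ we have an
identity of finite sums
\[
\sum_{\deg\rho=K}p(\rho)\ex{\rho}(I)=\sum_{\deg s=K}f_S(s)\adm{s}(I).
\]
The left sides vanish for large $K$ and add up to $\mu_1-\mu_0$. If $f_S=0$, then
$\mu_1=\mu_0$ for every $I$. Otherwise apply Theorem~\ref{thm:indep} to the support
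of $f_S$, obtaining $s$. On the finite system $I_s$, the coefficient of $[R_s]$ in
$\mu_1-\mu_0$ is $f_S(s)\ne0$.
\end{proof}

A \emph{weighted $k$-tape automaton} has finitely many states, each with a rational
initial and final weight. Every transition has a rational weight and writes either
one bit on one tape or nothing. We require that no cycle writes nothing. The
automaton maps a $k$-tuple of binary words to the total weight of the transition
sequences that write it, counting initial and final weights.

From now on, states of $S$ may be bit strings, with circuits that recognize the
halting states and the transitions. ``Polynomial'' and ``exponential'' refer to
the size of this description together with $G$. The next lemma shows that $f_S$
needs only finite memory.

\begin{lemma}
\label{lem:aut}
The function $f_S$ is computed by a weighted automaton with at most $n^2$ tapes and
exponentially many states and transitions. Its weights are multiples of $1/M$ in
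$[-1,1]$. Its transitions and weights can be enumerated in polynomial space.
\end{lemma}
\begin{proof}
For a word $\tau$, let $m(\tau)$ be the set of letters that are redundant in front
of $\tau$. Then $m(\varepsilon)=\emptyset$, and by N1 and N2 the set $m(a\tau)$ is
determined by the letter $a$ and $m(\tau)$. The backward pass can therefore be
simulated from left to right. At each point we guess $m$ for the suffix that will
be retained. We check consecutive guesses against each other, and require
$\emptyset$ at the end. Exactly one sequence of guesses succeeds.

A state of the automaton stores $j\in\{0,1\}$, a configuration $(q,D)$, the dirty
set of the forward pass, and the guess $m$. Initial states have weight $+1$ if
$j=1$ and $-1$ if $j=0$. A transition takes an update move and a label, has the
$\pi_j$-weight of that move, and feeds the letter to the two passes. For a letter
$v^1$ with $v\notin W$ there is also a transition of the opposite sign, which
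changes the configuration in the same way but feeds $v^0$. A transition is omitted
if the forward pass fails. If the letter survives both passes, its signature is
written, one bit at a time through intermediate states. The final weight is the
$\pi_j$-weight of \textsc{Halt} if $m=\emptyset$, and $0$ otherwise.

This automaton computes $f_S$. A transition for $h^1$ with $h\in W$ always writes
something, so Lemma~\ref{lem:basic}(c), applied to $D$, excludes cycles that write
nothing. Computing the moves of a configuration is a reachability problem in $Q$,
which takes polynomial space.
\end{proof}

\subsection{Zero Test in Polynomial Space}
\label{sec:space}

We use two known tools. The first is the length bound of Harju and
Karhum\"aki~\cite{hk}; see also~\cite{worrell}. It rests on the fact, used
in~\cite{hk}, that the monoid ring $\mathbb{Q}[\mathbb{M}]$ of a finite product
$\mathbb{M}$ of free monoids embeds in a division ring. We include the short
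derivation for rational weights.

\begin{lemma}[Harju and Karhum\"aki]
\label{lem:hk}
If a weighted multitape automaton with $N$ states computes $f\ne0$, then $f(w)\ne0$
for a tuple $w$ of total length less than $N$.
\end{lemma}
\begin{proof}
Eliminate the transitions that write nothing, which needs no new states. Let $T$ be
the transition matrix over $\mathbb{Q}[\mathbb{M}]$, and let $\alpha,\beta$ be the
initial and final vectors. Then $\alpha T^i\beta=\sum_{|w|=i}f(w)\,w$. Over the
division ring, some $\alpha T^j$ with $j\le N$ is a left linear combination of
$\alpha,\ldots,\alpha T^{j-1}$. So is every later $\alpha T^i$. Thus, if
$\alpha T^i\beta=0$ for all $i<N$, then $f=0$.
\end{proof}

Theorem~\ref{thm:char} and Lemmas~\ref{lem:aut} and~\ref{lem:hk} already give
decidability. A witness may be exponentially long, however, so we replace it by a
short fingerprint. For positive integers $p_0,\ldots,p_d$, the \emph{fingerprint}
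of $w\in\{0,1\}^\ell$ is
\[
\theta(w)=\Bigl(\sum_{i=1}^{\ell}w_i\,(2^i\bmod p_t)\Bigr)_{t=0,\ldots,d}\in\mathbb{N}^{d+1}.
\]
The second tool is the basis isolation argument of Agrawal, Gurjar, Korwar, and
Saxena~\cite{agks}, which we reprove in the form needed.

\begin{lemma}
\label{lem:iso}
Let $g(w)=\alpha M_1(w_1)\cdots M_\ell(w_\ell)\beta$ be a nonzero function on
$\{0,1\}^\ell$, where $\ell\ge1$ and the $M_i(b)$ are $r\times r$ matrices over a
field. Let $d=\lceil\log_2\ell\rceil$. There are primes
$p_0,\ldots,p_d\le(2r\ell)^{O(1)}$ for which some fingerprint is attained by exactly
one word in the support of $g$.
\end{lemma}
\begin{proof}
At level $t$, divide the positions into consecutive blocks of length $2^t$, the
last possibly shorter. For a word $u$ on a block $J$, let $M_J(u)$ be the product
of its matrices. Its \emph{key} is the vector of coordinates $0,\ldots,t$ of
$\theta$, summed over $J$ only. Keys are compared lexicographically. We choose
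$p_t$ and sets $B_J$ of at most $r^2$ words with distinct keys such that:
\begin{quote}
for every $u\notin B_J$, the matrix $M_J(u)$ is a linear combination of matrices
$M_J(u')$ with $u'\in B_J$ of smaller key.
\end{quote}

At level $0$, both words on a block are \emph{candidates}. At a later level, the
candidates are the concatenations of words chosen for the one or two sub-blocks.
Expand the factors of a non-candidate using the previous level. This expresses its
matrix through candidates whose keys are smaller, already in coordinates
$0,\ldots,t-1$.

There are at most $\ell$ blocks, each with at most $2r^4$ candidates. For two
distinct candidates on one block, the difference of the integers
$\sum_{i\in J}u_i2^i$ is nonzero and has at most $\ell+1$ prime factors. Choose a
prime $p_t\le(2r\ell)^{O(1)}$ that divides none of these differences. The candidates
on each block then have distinct keys. Scan them by increasing key, and put one
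into $B_J$ if its matrix is outside the span of the earlier ones. This gives the
required property.

At level $d$ there is one block $J$, and $g$ is nonzero somewhere on $B_J$. Let $u$
be the word of least key in $B_J$ with $g(u)\ne0$. Any other word with this key lies
outside $B_J$, so its value is a linear combination of zeros.
\end{proof}

\begin{theorem}
\label{thm:upper}
Determinism of non-blocking strategies described by circuits is in PSPACE.
\end{theorem}
\begin{proof}
Let the automaton of Lemma~\ref{lem:aut} have $N$ states and $k$ tapes, and put
$r=N^k$. For each tape $j$, the algorithm enumerates a length $\ell_j<N$, primes
within the bounds of Lemma~\ref{lem:iso} that define a fingerprint $\theta_j$, and a
target $t_j$ for that fingerprint. All these data have polynomially many bits. The
algorithm reports that $S$ is not deterministic iff one of the sums
\begin{equation}
\label{eq:sum}
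\sum\bigl\{f_S(w_1,\ldots,w_k)\ \bigm|\ |w_j|=\ell_j\text{ and }\theta_j(w_j)=t_j\text{ for all }j\bigr\}
\end{equation}
is nonzero.

\smallskip\noindent\textsc{[Correctness]:}
If $f_S=0$, all sums vanish. Otherwise fix the lengths of a witness from
Lemma~\ref{lem:hk}, and let each $w_j$ range over words of length $\ell_j$. Let
$z_j$ be a tuple of indeterminates for each $j$. We choose
$\theta_1,\theta_2,\ldots$ in turn so that each function
\[
g_j(w_j,\ldots,w_k)=\sum_{w_1,\ldots,w_{j-1}}f_S(w_1,\ldots,w_k)\prod_{i<j}z_i^{\theta_i(w_i)}
\]
is nonzero. This holds for $j=1$.

Given $g_j\ne0$, fix $w_{j+1},\ldots,w_k$ so that it remains nonzero as a function of
$w_j$. If $\ell_j=0$, then $g_{j+1}\ne0$ immediately. Otherwise this function has
the form required by Lemma~\ref{lem:iso} over the field
$\mathbb{Q}(z_1,\ldots,z_{j-1})$. The matrices are indexed by a state and the
positions on the other $k-1$ tapes, which gives at most $r$ indices. Their entries
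sum the transition sequences between consecutive writes on tape $j$. A write on a
tape $i<j$ contributes a monomial determined by its position and bit. A write on a
tape $i>j$ must agree with $w_i$. With the fingerprint supplied by the lemma, some
coefficient of $g_{j+1}$ as a polynomial in $z_j$ is nonzero.

In the end $g_{k+1}$ is a nonzero polynomial, and its coefficients are the
sums~\eqref{eq:sum}.

\smallskip\noindent\textsc{[Space]:}
Extend the states of the automaton by the current lengths and partial fingerprints.
Then~\eqref{eq:sum} is a weighted sum of paths in an acyclic graph of exponential
size, whose edges can be enumerated in polynomial space. It equals an integer with
exponentially many bits divided by a power of two. So it is nonzero iff it is
nonzero modulo some odd prime with polynomially many bits. Modulo each such prime,
entries of powers of the adjacency matrix are computed by recursively halving the
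exponent. The recursion has polynomial depth and uses polynomial space per level.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

This section completes the proof of Theorem~\ref{thm:main} and shows that two of its
assumptions cannot be removed. The graphs are disjoint unions of the two gadgets
below. Before halting, every strategy runs round-robin iteration until a whole
round changes nothing.

\runin{Tapes.}
A \emph{tape} has edges $h\to h$ and $h\to v$, with head $h$. To \emph{read} it,
update $h$. If the outcome is $0$, return an end marker. Otherwise update $v$ and
return that outcome. On any system, successive reads return a finite binary word
followed by end markers, and the word depends only on the system.

\runin{The race.}
The \emph{race} has edges $a\to g$ and $g\to g$, with head $g$. Its \emph{early
order} is $g\,a\,g$ and its \emph{late order} is $a\,g$.

\smallskip
One family of systems supplies all our witnesses. Take the chain
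$\{0,\ldots,B,\infty\}$ with $B\ge3$ large enough. Let $x\widen y=x$ if $y\le x$. For
$y>x$, let $x\widen y=y$ if $x=0$ or $y=x+1$, and $\infty$ otherwise. A tape holds a
prescribed word $w$ if $F_h=\min(X_h+1,|w|)$ and $F_v$ counts the ones among the
first $X_h$ bits of $w$. With $F_a=3$ and $F_g=\max(1,X_a)$, the early order ends
with $X_g=\infty$ and the late order with $X_g=3$.

\begin{theorem}
\label{thm:hard}
Determinism is PSPACE-hard for explicitly listed strategies all of whose runs
terminate. So is equivalence of two such strategies that make no choices.
\end{theorem}
\begin{proof}
Fix a deterministic, always halting, polynomial-space Turing machine for a
PSPACE-complete language, and an input. Use the race, and one tape gadget
$(h_{i,\gamma},v_{i,\gamma})$ for each cell $i$ and symbol $\gamma$. The control stores
the machine state and the head position, so it has polynomial size.

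The strategy first updates every $v_{i,\gamma}$. To store $\gamma$ in cell $i$, it
updates $h_{i,\gamma}$, and gives up if the outcome is $0$. To fetch cell $i$, it
updates $v_{i,\gamma}$ for every $\gamma$. It returns a symbol with outcome $1$, and
gives up if there is none. The strategy stores the initial contents, and then
simulates each machine step by a fetch and a store.

Stores and fetches alternate on each cell. By Lemma~\ref{lem:basic}(b), only the
symbol stored last can have outcome $1$. So the simulation is correct unless it
gives up. If the machine accepts, the strategy chooses freely between the two
orders of the race. If it rejects or the simulation gives up, the strategy uses the
late order.

For a rejected input no choice is ever made. For an accepted input, let every tape
gadget hold a sufficiently long word of ones. Then the simulation does not give up,
and there are two results. For equivalence, compare the two strategies obtained by
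fixing the choice.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:hard} together prove Theorem~\ref{thm:main}.

The gadgets also explain why multitape automata appear in \S\ref{sec:algorithm}.
Take two always halting deterministic $k$-tape automata with end markers. A strategy
can choose one of them, simulate it on $k$ tape gadgets, and use the early order iff
it accepts. The final values on the tapes do not depend on the choice. So the
strategy is deterministic iff the automata accept the same tuples. Deciding
determinism thus includes the equivalence problem solved in~\cite{hk}.

A \emph{restart} is a transition that resets every $X_v$ to $\bot$. It does not erase
what the control has recorded.

\begin{theorem}
\label{thm:undec}
On the six-vertex graph consisting of two tapes and the race, determinism is
undecidable for each of the following classes:
\begin{enumerate}[label=(\alph*)]
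\item strategies with restarts, in which every run terminates and restarts at most once;
\item strategies without restarts that are not required to be non-blocking.
\end{enumerate}
\end{theorem}
\begin{proof}
Let the morphisms $\alpha,\beta\colon\{1,\ldots,m\}^*\to\{0,1\}^*$ be an instance of
Post's correspondence problem. Encode the index $i$ by $1^i0$. The
\emph{$\alpha$-test} reads both tapes. It succeeds iff the first encodes a nonempty
word $x$ and the second holds $\alpha(x)$. This test has finite control, makes no
choices, and terminates on every system. Define the $\beta$-test in the same way.

(a) Run the $\alpha$-test, restart, and run the $\beta$-test. If both succeed, choose
freely between the orders of the race. Otherwise use the late order.

(b) Choose between the $\alpha$-test followed by the early order and the $\beta$-test
followed by the late order. Block if the chosen test fails.

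On any system the two tests see the same words. If the instance has no solution,
each strategy therefore has at most one complete run on each system. If $x$ is a
solution, the system whose tapes hold the code of $x$ and the word $\alpha(x)$ gives
two results.
\end{proof}

\section{Connection to Precision}
\label{sec:precision}

One might be content with a scheduler whose result is never \emph{less} precise than
Bourdoncle's. The following theorem shows that, over all systems, this requirement
is no weaker than equivalence. A vector $R$ is a \emph{post-fixpoint} if
$F_v(R)\sqsubseteq R_v$ for all $v$.

\begin{theorem}
Suppose that two runs without restarts on one system end in distinct post-fixpoints
$R$ and $R'$. Then there is a system on which the same two runs occur and have
incomparable results.
\end{theorem}
\begin{proof}
Let $Z$ be the finite set of pairs $(x,y)$ with $y\not\sqsubseteq x$ to which either
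run applies $\widen$. Use the lattice $\A\times2^Z$. Each function applies $F_v$ to
the first components and returns $\emptyset$ as second component. The widening of
$(x,U)$ by $(y,U')$ is $(x,U)$ if $(y,U')\sqsubseteq(x,U)$, and otherwise is
\[
\bigl(x\widen y,\ U\cup U'\cup(\{(x,y)\}\cap Z)\bigr).
\]
This satisfies A1--A3. Both runs keep their outcomes and their first components, and
each head records the pairs that changed it.

Suppose that the new result of the first run is below that of the second. At a head,
the recorded pairs of a run form a sequence $(x_i,y_i)$ with $x_0=\bot$ and
$x_{i+1}=x_i\widen y_i\sqsupset x_i$. Inclusion of the recorded sets therefore makes
the first run's sequence a prefix of the second run's, at every head.

Assume that some update of the second run goes beyond one of these prefixes.
Consider the first such update, say at $h$, on the original system. Until then all
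heads are below $R$. So are all non-heads, because $R$ is a post-fixpoint. Moreover
$X_h=R_h$. Hence $F_h(X)\sqsubseteq F_h(R)\sqsubseteq X_h$, and the update changes
nothing, a contradiction.

Thus $R$ and $R'$ agree on heads. By Lemma~\ref{lem:basic}(a), both satisfy
$X_v=F_v(X)$ at non-heads. Induction in topological order gives $R=R'$, contrary to
assumption. The opposite comparison is symmetric.
\end{proof}

\begin{corollary}
Let two deterministic non-blocking strategies always return post-fixpoints. If the
result of the first is below the result of the second on every system, then they
are equivalent.
\end{corollary}

\section{Related Work}
\label{sec:related}

Cousot~\cite{cousot-async} proved that fair asynchronous iterations of monotone
systems reach the least fixpoint. Garg and Garg~\cite{garg} prove convergence on
finite lattices under overwrites and stale reads. Without widening, the limit in
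these results does not depend on the schedule. Monniaux~\cite{monniaux} noted the
non-determinism that arises with widening. Kim et al.~\cite{kvt} introduced the WPO
to remove it, and later reduced the memory use of Bourdoncle's strategy~\cite{mikos}.
Amato et al.~\cite{amato} study solvers that combine widening, narrowing, and
restarting. These works analyze particular strategies. We know of no earlier
decision procedure for determinism or equivalence of general finite-state strategies
with widening.

The closest earlier decision result is that of Karp and Miller~\cite{km} for parallel
program schemata, whose theory was developed further by Keller~\cite{keller}. Karp
and Miller decide determinacy for counter schemata that are repetition-free,
lossless, persistent, and commutative. Their determinacy requires each location to
receive the same \emph{sequence} of values in all runs, so it rejects $S_2$ of
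\S\ref{sec:overview}. We compare only results, and assume neither persistence nor
commutativity. Our operations, on the other hand, are the specific updates of
chaotic iteration.

Luckham, Park, and Paterson~\cite{lpp} related program schemas to automata with
several heads or tapes, and proved equivalence of schemas undecidable.
Theorem~\ref{thm:undec}(a) uses their idea of reading the same information twice.
Mathur, Madhusudan, and Viswanathan~\cite{mmv} show that safety of coherent
uninterpreted programs with equality tests is PSPACE-complete. Safety concerns one
execution, whereas determinism relates two executions that share an interpretation.
Jaggard et al.~\cite{jaggard} prove PSPACE-completeness of convergence of
asynchronous dynamics when the update functions are given as circuits. In our
problem the functions are universally quantified.

Signatures adapt the encoding of partially commutative words by
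projections~\cite{cp}. The tools of \S\ref{sec:space} are due to Harju and
Karhum\"aki~\cite{hk} and Agrawal et al.~\cite{agks}. For a fixed number of tapes,
Worrell~\cite{worrell} gave a randomized polynomial-time equivalence test. Arvind et
al.\ gave deterministic tests in quasi-polynomial~\cite{acdm} and then
polynomial~\cite{acm} time. Our use of hitting sets one tape at a time follows the
approach of~\cite{acdm}. The new ingredients here are the normal form, its
independence under monotonicity and widening, and the resulting characterization of
determinism.

\section{Conclusion}
\label{sec:conclusion}

We characterized the non-blocking finite-state iteration strategies that are
deterministic for all monotone systems and widenings on a given graph. The property
is PSPACE-complete, and its failure has a witness over a finite lattice. It becomes
undecidable with one restart, or when strategies may block.

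The procedure treats one graph at a time and has not been implemented. A strategy
that it rejects may still be deterministic for a particular widening. We leave open
whether determinism remains decidable with a narrowing phase, and whether it is
easier for strategies built only from sequencing, $\mid$, and $[\ldots]^*$.

\end{document}
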